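# Sharp Limits of Per-Instance Privacy Accounting for $L_\infty$-Clipped Queries under Separable Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-instance privacy accounting charges a mechanism only for its leakage on the actual input, and mechanisms with bounded support are known to profit from it. We determine how large this profit can be. We study queries with $d\to\infty$ bounded coordinates and $L_\infty$ sensitivity $d^{-1/2}$, under Rényi privacy of a fixed order. Mechanisms see only the query value and output one of finitely many labels per coordinate, scored by an average Lipschitz loss. First, we give one efficient mechanism with a *worst-case* guarantee that is asymptotically optimal input by input. At every input whose coordinates fill out a smooth positive density without gaps, it matches any permutation-equivariant mechanism that is tailored to that input and private only there. Second, we count the exceptions. For coordinates drawn independently from such a density, the largest fraction of inputs on which any mechanism can do better by a fixed attainable margin is $e^{-\Theta(\sqrt d)}$. For equivariant mechanisms we find the exact constant in the exponent, at all but countably many loss levels.

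## 1 Introduction

Differential privacy (DP) bounds leakage over all datasets, including ones that will never occur. Per-instance DP (Wang, 2019) bounds it only at the dataset in hand. Hu et al. (2024) observed that few mechanisms exploit this freedom. They showed that rectifying or truncating the Gaussian mechanism does exploit it: with $L_\infty$ clipping, their per-instance Rényi bound falls by as much as 30% at equal accuracy.

Two questions remain. How much more could a better mechanism gain? And does the gain require the weaker notion of privacy? The second question matters because a per-instance bound is itself sensitive. Hu et al. also found it difficult to combine their bound with subsampling.

We answer both questions in the high-dimensional limit. The gain over the Gaussian mechanism can be arbitrarily large, but on typical inputs all of it is available under worst-case DP. Per-instance accounting offers something more only on rare inputs. For symmetric mechanisms and smooth histograms, the rate at which such inputs occur is set by gaps between sorted coordinates of twice the sensitivity.

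**Contributions.** All results are asymptotic in $d$ and use the setting of Section 2.1: $L_\infty$ sensitivity, Rényi privacy, bounded inputs and a separable loss.

1. We give a polynomial-time, worst-case private mechanism whose loss is at most an explicit function $R$ of the input's histogram (Theorem 4.1).
2. At any gap-free input, no permutation-equivariant mechanism beats $R$, even if it is designed for that input and is private nowhere else (Theorem 4.2).
3. For i.i.d. coordinates with a smooth positive density, we compute the exact exponent of the probability that an equivariant mechanism beats $R$, at all but countably many loss levels. It solves a one-dimensional problem with free discontinuities (Theorem 5.1).
4. For the same inputs and arbitrary mechanisms, the best such probability is $e^{-\Theta(\sqrt d)}$ (Theorem 5.2).

## 2 Background & Related Work

### 2.1 Per-instance Rényi Differential Privacy

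**Setup.** A query has value $\theta\in\mathbb R^d$. Adding a record can change it by any $v$ with $\|v\|_\infty\le c$, where $c=d^{-1/2}$. A mechanism $M$ maps $\theta$ to a random $Y\in\mathcal Y^d$, where $\mathcal Y$ is finite.

Accuracy is required on $J^d$, for a compact interval $J$, and is measured by
$$L(M,\theta)=\mathbb E\,\frac1d\sum_{j=1}^d\ell(\theta_j,Y_j).$$
Here $\ell:J\times\mathcal Y\to[0,1]$ is Lipschitz in its first argument. Real outputs with a Lipschitz loss can be rounded to a fine grid. Any sensitivity $\Delta/\sqrt d$ reduces to our case by rescaling. This is the regime in which the noise needed for a constant budget is comparable to the signal.

**Definition 2.1** (Per-instance RDP; Hu et al., 2024). With $D_\alpha$ the Rényi divergence,
$$\epsilon_\alpha(M,\theta)=\sup_{\|v\|_\infty\le c}D_\alpha\big(M(\theta)\,\|\,M(\theta+v)\big).$$
Worst-case $(\alpha,\epsilon)$-RDP (Mironov, 2017) requires $\epsilon_\alpha(M,\theta)\le\epsilon$ for all $\theta\in\mathbb R^d$.

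We fix $\alpha>1$ and $\eta>0$ and set $\epsilon=\alpha\eta^2/2$. This is the cost of adding $\mathcal N(0,\eta^{-2}I_d)$ noise.

We call $M$ *equivariant* if permuting the input permutes the law of the output in the same way. The rectified Gaussian, truncated Gaussian and stochastic sign mechanisms are equivariant. They remain so after any denoiser that treats the coordinates symmetrically.

**Definition 2.2** (Gap-free inputs). A distribution $\mu$ on $J$ is *regular* if it has a positive $C^1$ density on $J$, also written $\mu(t)$. Let $\theta^{(d)}\in J^d$ be inputs whose histograms $\frac1d\sum_j\delta_{\theta_j}$ converge weakly to a regular $\mu$. They are *gap-free* if, for every compact $C\subset\operatorname{int}J$,
$$\liminf_{d\to\infty}\ \inf_{t\in C}\ \frac{\#\{j:t<\theta_j\le t+c\}}{\mu(t)\sqrt d}\ \ge 1. \tag{1}$$

By the Chernoff bound, i.i.d. samples from a regular $\mu$ are gap-free almost surely.

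### 2.2 Fisher Information

A *channel* $W$ assigns to each $t\in J$ a distribution $W(t)=(W_y(t))_{y\in\mathcal Y}$. Its Fisher information is $I_W=\sum_y (W_y')^2/W_y$, with $0/0=0$. This quantity underlies Fisher information loss (FIL; Hannun et al., 2021). We write
$$\mathrm{Cost}_\mu(W)=\int I_W\,d\mu,\qquad \mathrm{Loss}_\mu(W)=\int\sum_yW_y(t)\,\ell(t,y)\,d\mu(t).$$

### 2.3 Optimal and Data-dependent Mechanisms

The closest results with sharp constants concern worst-case privacy. Dong et al. (2021) and Wei et al. (2026) prove high-dimensional optimality of the Gaussian mechanism within classes of additive noise. Alghamdi et al. (2022, 2023) optimize scalar mechanisms under many compositions, and Fisher information emerges there at small sensitivity. Our lower bounds allow non-additive mechanisms and assume privacy only at the inputs being scored.

Random DP (Hall et al., 2013) asks for privacy on most datasets, whereas Theorem 5.2 applies to exponentially few. Papernot et al. (2018), Redberg and Wang (2021) and Redberg et al. (2023) publish or privately test data-dependent bounds. Our mechanism uses their idea of estimating the cost privately. The new point is that nothing is lost by doing so.

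Comparison with the best equivariant rule comes from compound decision theory (Robbins, 1951). Theorem 5.2 is a privacy analogue of the rarity of superefficiency (Le Cam, 1953). Our test statistic descends from tracing and score attacks (Dwork et al., 2015; Cai et al., 2023).

## 3 Privacy Mechanisms

The benchmark is a one-dimensional problem in which a channel may jump at prescribed points.

**Definition 3.1.** A finite set $T\subset\operatorname{int}J$ cuts $J$ into *pieces*. Let
$$R_T(\mu,\eta)=\inf\{\mathrm{Loss}_\mu(W):\mathrm{Cost}_\mu(W)\le\eta^2\}.$$
The infimum is over channels that extend to positive $C^1$ functions on the closure of each piece. Jumps at $T$ are not charged. We write $R=R_\emptyset$.

The problem without jumps appears in economics as a model of costly attention (Hébert and Woodford, 2021).

Our mechanism estimates the histogram privately and solves this problem for the estimate. Let $u$ be the increasing affine map from $J$ onto $[0,1]$. For a stochastic matrix $P$ with rows $0,\dots,n$ and columns $\mathcal Y$, put
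$$W^P_y(t)=\sum_{i=0}^n\binom ni u(t)^i(1-u(t))^{n-i}P_{iy}.$$
This is a binomial mechanism, as in Chen et al. (2022), followed by a random relabeling.

**Algorithm 1** (the mechanism $A_d$). Set $n=\lceil\log d\rceil$ and $k=\lceil d^{1/8}\rceil$.

1. Clip every coordinate of $\theta$ to $J$.
2. Place $k+1$ equally spaced nodes on $J$, including its endpoints. Split mass $1/d$ for each coordinate between its two adjacent nodes by linear interpolation. Call the result $H$.
3. Add $\mathcal N(0,d^{-1/2}I_{k+1})$ to $H$. Project onto the probability simplex to obtain $\hat\mu$.
4. Minimize $\mathrm{Loss}_{\hat\mu}(W^P)$ subject to $\mathrm{Cost}_{\hat\mu}(W^P)\le\eta^2-d^{-1/9}$ and $P_{iy}\ge1/n$.
5. Output $Y_j\sim W^P(\theta_j)$, independently for each $j$.

Step 4 is a convex program in $O(\log d)$ variables, and it is feasible for large $d$. Any feasible point within $o(1)$ of the optimum suffices. Thus $A_d$ runs in polynomial time. It is also equivariant.

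## 4 Privacy Amplification

### 4.1 Amplification for worst-case RDP

**Theorem 4.1.** For all sufficiently large $d$, $A_d$ satisfies worst-case $(\alpha,\epsilon)$-RDP. If the histograms of $\theta^{(d)}\in J^d$ converge weakly to any distribution $\mu$, then
$$\limsup_d L(A_d,\theta^{(d)})\le R(\mu,\eta).$$

The proof is in Appendix B. Since the guarantee is worst-case, it can be published. The general theorems on composition (Mironov, 2017) and subsampling (Zhu and Wang, 2019) also apply to it.

### 4.2 Optimality under per-instance RDP

We now let a competitor know the input in advance and drop its privacy constraint at every unrelated input. Some restriction is needed to stop it from hard-coding the answer. Equivariance is enough.

**Theorem 4.2.** Let $\theta^{(d)}$ be gap-free with limit $\mu$. If $M_d$ is equivariant and $\epsilon_\alpha(M_d,\theta^{(d)})\le\epsilon$, then
$$\liminf_d L(M_d,\theta^{(d)})\ge R(\mu,\eta).$$

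The proof is in Appendices C and D. It uses the fact that a gap-free input has many rearrangements that are also its neighbors.

Together, the two theorems show that $L(A_d,\theta^{(d)})\to R(\mu,\eta)$ at these inputs. No equivariant mechanism improves on this, whether its accounting is worst-case or per-instance.

## 5 Exceptional Inputs

**Setup.** Let $\mu$ be regular and draw $\theta\sim\mu^{\otimes d}$. Call $\theta$ *$\lambda$-good* for $M$ if $\epsilon_\alpha(M,\theta)\le\epsilon$ and $L(M,\theta)\le\lambda$. Nothing is required at other inputs.

Let $p_d(\lambda)$ be the supremum over all mechanisms of the (outer) probability that $\theta$ is $\lambda$-good. Let $p^{\rm eq}_d(\lambda)$ be the supremum over equivariant mechanisms. The non-private risk is $R_{\min}=\int\min_y\ell(t,y)\,d\mu$.

### 5.1 Equivariant mechanisms

If no coordinate lies within $c$ of a point $t$, a channel can jump at $t$ without leaking anything. This event has probability $e^{-(2\mu(t)+o(1))\sqrt d}$. Define
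$$E(\lambda)=\inf\Big\{2\sum_{t\in T}\mu(t):\ R_T(\mu,\eta)<\lambda\Big\}.$$
This is a free-discontinuity problem of the kind introduced by Mumford and Shah (1989).

The function $E$ is nonincreasing. It is finite for $\lambda>R_{\min}$, since step channels with fine pieces approach $R_{\min}$ at zero cost. It vanishes for $\lambda>R(\mu,\eta)$ and is at least $2\min\mu$ otherwise.

**Theorem 5.1.** If $\lambda>R_{\min}$ and $E$ is continuous at $\lambda$, then
$$p_d^{\rm eq}(\lambda)=\exp\big(-(E(\lambda)+o(1))\sqrt d\big).$$

So coordinate-wise channels that jump inside gaps attain the best possible exponent. The proof is in Appendix E.

### 5.2 Arbitrary mechanisms

**Theorem 5.2.** If $R_{\min}<\lambda<R(\mu,\eta)$, there are constants $\kappa_1,\kappa_2>0$ such that, for all large $d$,
$$e^{-\kappa_2\sqrt d}\le p_d(\lambda)\le e^{-\kappa_1\sqrt d}.$$

Without symmetry, the good inputs may form a tiny set with no evident structure. Appendix F shows that every set of probability $e^{-o(\sqrt d)}$ still contains enough neighboring pairs to run the attack with no loss in the constant.

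### 5.3 Contrast with FIL

No such theorem holds for FIL evaluated at the realized input. Round each coordinate to a fine grid and output the best label for the rounded value. This rule has loss close to $R_{\min}$. It is locally constant at almost every input, so its FIL there is zero.

## 6 Example: Releasing Signs

Take $\mu$ uniform on $[-1,1]$, $\mathcal Y=\{\pm1\}$ and $\ell(t,y)=\max(-ty,0)$. A wrong sign then costs the magnitude of the coordinate.

**Gaussian mechanism.** For i.i.d. coordinates, the best decoder of the Gaussian mechanism takes signs. With $\Phi$ the normal distribution function, its loss is $\int_0^1t\,\Phi(-\eta t)\,dt$. This is asymptotic to $1/(4\eta^2)$ as $\eta\to\infty$.

**Our mechanism.** Let $W_{+1}=\sin^2\vartheta$, where $\vartheta$ rises linearly from $0$ to $\pi/2$ on $[-s,s]$ and is constant elsewhere. Its cost is $\pi^2/(4s)$ and its loss is at most $s^2/4$. By Lemma A.2, $R(\mu,\eta)\le\pi^4/(64\eta^4)$ for $\eta\ge\pi/2$. The worst-case mechanism $A_d$ therefore beats the Gaussian mechanism by an unbounded factor as $\eta$ grows.

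**Exceptional inputs.** Channels of bounded cost are equicontinuous, so $R(\mu,\eta)>0$. A single jump at $0$ gives zero loss, and each jump contributes $1$ to $E$. Hence
$$p_d^{\rm eq}(\lambda)=e^{-(1+o(1))\sqrt d}\qquad\text{for }0<\lambda<R(\mu,\eta).$$
The noiseless sign function attains this rate.

## 7 Conclusion & Future work

For $L_\infty$-clipped queries with separable loss, we identified the best asymptotic trade-off that per-instance accounting allows on typical inputs, and attained it under worst-case RDP. We also measured how rare the exceptions are.

We have not found the constant in the exponent for non-equivariant mechanisms. Our lower bounds do not cover $L_2$ clipping, non-separable losses, or mechanisms that inspect individual records. They also concern a single release, rather than the final accuracy of a training run.

## Broader Impact

A small data-dependent privacy loss can be mistaken for a worst-case guarantee. In the setting studied here, a worst-case guarantee costs asymptotically nothing extra on typical inputs. We have not evaluated Algorithm 1 in finite dimension, and a deployment would need explicit constants.

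## A Two Lemmas on Channels

Constants may depend on $J,\mathcal Y,\ell,\alpha,\eta$ and $\mu$. We use the following standard facts.

- $D_\alpha$ satisfies data processing, is at least the KL divergence, and is jointly lower semicontinuous under weak convergence on Polish spaces (van Erven and Harremoës, 2014).
- By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the histogram of $\theta\sim\mu^{\otimes d}$ is within Kolmogorov distance $d^{-1/8}$ of $\mu$, except with probability $2e^{-2d^{3/4}}$.
- Mixing a channel with the uniform channel, with weight $a$ on the latter, multiplies its cost by at most $1-a$. It raises the loss by at most $a$.

**Lemma A.1.** If $W$ is positive and $C^1$ on a compact interval, then uniformly in $t$,
$$D_\alpha(W(t)\|W(t+v))\le\tfrac\alpha2v^2I_W(t)+o(v^2).$$
If $W_y\ge1/n$, $|W_y'|=O(n)$, $|W_y''|=O(n^2)$ and $n^2|v|\to0$, the error term is $O(n^6|v|^3)$.

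*Proof.* Put $r_y=W_y(t+v)/W_y(t)-1$, so that $\sum_yW_y(t)r_y=0$. Then
$$e^{(\alpha-1)D_\alpha}=\sum_yW_y(t)(1+r_y)^{1-\alpha}=1+\tfrac{\alpha(\alpha-1)}2\sum_yW_y(t)r_y^2+O(\max_y|r_y|^3).$$
Taylor's theorem gives $\sum_yW_yr_y^2=v^2I_W+o(v^2)$. Under the quantitative assumptions, this last error is $O(n^4|v|^3)$, and $|r_y|=O(n^2|v|)$. ∎

For regular $\mu$ and smooth functions $z=(z_y)_{y\in\mathcal Y}$, define
$$\psi^z_y=-2(\mu z_y)'/\mu-z_y^2 .$$

**Lemma A.2.** Let $\mu$ be regular, $T$ finite, $0<b\le1$, and $W$ a measurable channel.

(i) Suppose $\int\sum_yW_y\psi_y^z\,d\mu\le\eta^2/b^2$ for all smooth $z$ compactly supported in $\operatorname{int}J\setminus T$. Then $W$ is in the Sobolev space $H^1$ on each piece, and $\mathrm{Cost}_\mu(W)\le\eta^2/b^2$.

(ii) If $W$ is in $H^1$ on each piece and $\mathrm{Cost}_\mu(W)\le\eta^2/b^2$, then $R_T(\mu,\eta)\le\mathrm{Loss}_\mu(W)+1-b^2$.

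*Proof.* (i) Take $z$ with one nonzero component and optimize over its scalar multiples. This gives
$$\Big|\int W_y(\mu z_y)'\,dt\Big|\le(\eta/b)\,\|z_y\|_{L^2(\mu)}.$$
Hence $W_y$ has a weak derivative in $L^2$ on each piece. Integrating by parts and using density,
$$\int\sum_y(2W_y'z_y-W_yz_y^2)\,d\mu\le\eta^2/b^2\qquad\text{for all }z\in L^2.$$
For $z_y=W_y'/(W_y+a)$ with $a>0$, the integrand is at least $\sum_y(W_y')^2/(W_y+a)$. Let $a\downarrow0$.

(ii) Mix $W$ with the uniform channel, with weight slightly above $1-b^2$. The result is bounded below and has cost less than $\eta^2$. Extend it by constants beyond each piece and mollify. The mollified channels converge in $H^1$ and uniformly, so their costs and losses converge. ∎

## B Proof of Theorem 4.1

Clipping preserves the neighbor relation, so assume all inputs lie in $J^d$. Every admissible $W^P$ satisfies the quantitative assumptions of Lemma A.1. Consequently $I_{W^P}$ is $O(n^3)$ and is $O(n^5)$-Lipschitz. The expected loss of $W^P$ at $t$ is $O(n)$-Lipschitz in $t$.

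**The histogram.** Let $\tilde H$ be the noisy vector in step 3, and put $\varsigma=d^{-1/4}$. Let $\mathcal G$ be the event $\|\tilde H-H\|_2\le3\varsigma\sqrt{k+1}$. On $\mathcal G$ we have $\|\hat\mu-H\|_1\le3\varsigma(k+1)$. Thus $\hat\mu$ is within 1-Wasserstein distance $O(d^{-1/8})$ of the histogram of $\theta$.

**Privacy.** Let $\theta'$ be a neighbor of $\theta$, with vector $H'$. Then $\|H-H'\|_2=O(kc)$. We bound the divergence of the joint output $(\tilde H,Y)$. Completing the square gives
$$e^{(\alpha-1)D_\alpha}=\exp\Big(\frac{\alpha(\alpha-1)\|H-H'\|_2^2}{2\varsigma^2}\Big)\ \mathbb E\,e^{(\alpha-1)\Gamma},$$
where $\Gamma=\sum_jD_\alpha(W^P(\theta_j)\|W^P(\theta_j'))$. In this expectation, $\tilde H$ is Gaussian with covariance $\varsigma^2I$ and mean $H+(\alpha-1)(H-H')$.

The first factor is $e^{O(d^{-1/4})}$. The shift in the mean is $o(\varsigma)$, so by Gaussian concentration $\mathcal G$ fails with probability at most $e^{-k/2}$. Lemma A.1 gives $\Gamma=O(n^3)$ always. On $\mathcal G$ it gives
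$$\Gamma\le\tfrac\alpha2\big(\eta^2-d^{-1/9}\big)+O(n^5d^{-1/8})+O(n^6d^{-1/2}).$$
Therefore $D_\alpha\le\epsilon-\frac\alpha2d^{-1/9}+o(d^{-1/9})$, uniformly over neighboring pairs. This is at most $\epsilon$ for large $d$.

**Accuracy.** Fix a positive $C^1$ channel $W$ with $\mathrm{Cost}_\mu(W)<\eta^2$. By mixing, such channels approach the infimum $R(\mu,\eta)$. Set $P_{iy}=W_y(u^{-1}(i/n))$, which is at least $1/n$ for large $n$.

The Bernstein polynomials $W^P$ converge to $W$ in $C^1$, and $\hat\mu\to\mu$ weakly in probability. So with probability $1-o(1)$ this $P$ is feasible in step 4 and has objective $\mathrm{Loss}_\mu(W)+o(1)$. On $\mathcal G$, the true loss of the chosen channel differs from its objective by $O(nd^{-1/8})$. Since $\ell\le1$, the claim follows. ∎

## C A Test for Exchangeable Pairs

Let $\mu$ be regular, and let $U\subset J$ be a finite union of disjoint closed intervals. Fix $\beta\in(0,1)$ and put $h=\beta c$.

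A *Metropolis step on $U$* from $t\in U$ proposes $t'=t\pm h$ with equal probabilities. If $t'\in U$, it moves there with probability $\min\{1,\mu(t')/\mu(t)\}$. Otherwise it stays at $t$. Points outside $U$ never move. This step is reversible with respect to $\mu$.

**Lemma C.1.** For each $d$, let $(X,X')$ be an exchangeable pair in $J^d$ with $\|X-X'\|_\infty\le h$, and let $N$ be a mechanism. Assume:

1. There is a vector $X^\circ$ whose coordinates, given $X$, are independent Metropolis steps from those of $X$, and $c\cdot\#\{j:X_j'\ne X_j^\circ\}\to0$ in probability.
2. $D_\alpha(N(X)\|N(X'))\le\epsilon$ almost surely.

Draw $Y\sim N(X)$ with fresh randomness. Then for every smooth $z$ supported in the interior of $U$,
$$\limsup_d\ \mathbb E\,\frac1d\sum_j\psi^z_{Y_j}(X_j)\le\frac{\eta^2}{\beta^2}.$$

*Proof.* Let $\mathbb P$ be the law of $(X,X',Y)$. Let $\mathbb Q$ be its law when $Y\sim N(X')$ instead. Assumption 2 gives $D_\alpha(\mathbb P\|\mathbb Q)\le\epsilon$.

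Choose $g_y$ with $g_y'=z_y$, and define
$$S=\sum_j\big(g_{Y_j}(X_j)-g_{Y_j}(X_j')\big),\qquad m=-h^2\sum_j\frac{(\mu z_{Y_j})'}{\mu}(X_j),\qquad V=h^2\sum_jz_{Y_j}(X_j)^2.$$
Both $m$ and $V$ are bounded, and $2m-V=\frac{\beta^2}d\sum_j\psi^z_{Y_j}(X_j)$. Pass to a subsequence that attains the limsup and along which $(m,V)$ converges in law under $\mathbb P$. Call the limit $(\bar m,\bar V)$.

Near the support of $z$, the two acceptance probabilities satisfy $a_\pm=1-O(h)$ and $a_+-a_-=h\mu'/\mu+o(h)$. Taylor expansion then gives, for a step from $t$ to $t^\circ$ and uniformly in $t$,
$$\mathbb E[g_y(t^\circ)-g_y(t)]=\frac{h^2}2\frac{(\mu z_y)'}\mu(t)+o(h^2),\qquad \mathbb E[(g_y(t^\circ)-g_y(t))^2]=h^2z_y(t)^2+o(h^2).$$

By assumption 1, replacing $X'$ with $X^\circ$ changes $S$ by $o(1)$ in probability. Given $(X,Y)$, the modified sum has independent terms of size $O(c)$. Its mean is $m/2+o(1)$ and its variance is $V+o(1)$. Expanding its conditional characteristic function shows that, under $\mathbb P$,
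$$(m,V,S)\Rightarrow(\bar m,\bar V,\ \bar m/2+\sqrt{\bar V}Z),$$
where $Z$ is an independent standard normal.

Swapping $X$ and $X'$ turns $\mathbb Q$ into $\mathbb P$. The swap negates $S$, and it changes $m$ and $V$ by $o(1)$ because their summands are uniformly continuous. So under $\mathbb Q$ the limit is $(\bar m,\bar V,\,-\bar m/2+\sqrt{\bar V}Z)$.

Data processing and lower semicontinuity now give
$$\frac1{\alpha-1}\log\mathbb E\exp\Big(\frac{\alpha(\alpha-1)}2\,\frac{\bar m^2}{\bar V}\Big)\le\frac{\alpha\eta^2}2 .$$
When $\bar V=0$, the ratio is read as $0$ if $\bar m=0$ and as $\infty$ otherwise. By Jensen's inequality, $\mathbb E[\bar m^2/\bar V]\le\eta^2$. Since $\bar m^2/\bar V\ge2\bar m-\bar V$, the lemma follows. ∎

## D Proof of Theorem 4.2

The *profile* of $M$ at $\theta$ is the measure $\frac1d\sum_j\delta_{\theta_j}\otimes\mathrm{Law}(Y_j)$ on $J\times\mathcal Y$. Suppose the histograms converge to $\mu$. By compactness, a subsequence of the profiles converges to $\mu(dt)W_y(t)$ for some measurable channel $W$. Along it, the losses converge to $\mathrm{Loss}_\mu(W)$.

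We prove a slightly more general statement for later use.

**Proposition D.1.** Let $M_d$ be equivariant, with $\epsilon_\alpha(M_d,\theta^{(d)})\le\epsilon$ and $\theta^{(d)}\in J^d$. Suppose the profiles converge to $\mu(dt)W_y(t)$ with $\mu$ regular. Let $T'$ be finite and $0<b\le1$. Suppose the liminf in (1) is at least $b$ for every compact $C\subset\operatorname{int}J\setminus T'$. Then $W$ is in $H^1$ on each piece cut out by $T'$, and $\mathrm{Cost}_\mu(W)\le\eta^2/b^2$.

*Proof.* Fix $\beta<b$ and a smooth $z$ compactly supported in $\operatorname{int}J\setminus T'$. Choose $U\subset\operatorname{int}J\setminus T'$ containing the support of $z$ in its interior.

Draw $X\sim\mu^{\otimes d}$, and obtain $X^\circ$ by independent Metropolis steps on $U$. Let $\theta^x$ be the rearrangement of $\theta^{(d)}$ that is ordered like $x$, and put $N(x)=M_d(\theta^x)$. The sorted entries of $X$ and of $\theta^{(d)}$ both converge uniformly to the quantiles of $\mu$. Hence $\|\theta^X-X\|_\infty\to0$ in probability, and likewise for $X^\circ$.

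We claim that $\|\theta^X-\theta^{X^\circ}\|_\infty\le c$ with probability $1-o(1)$. For small $h$, no coordinate leaves its component of $U$. So coordinates outside $U$ keep their ranks.

For the other coordinates, let $F$ and $F^\circ$ count the entries of $X$ and $X^\circ$ that are at most a given level. The difference $F^\circ(s)-F(s)$ is a sum of independent, centered, bounded terms with total variance $O(\sqrt d)$. The count $F(s+h)-F(s)$ also has variance $O(\sqrt d)$. Apply Bernstein's inequality on a grid of mesh $1/d$, and use monotonicity between grid points. With probability $1-o(1)$, for all $s$,
$$|F^\circ(s)-F(s)|=O(d^{1/3}),\qquad F(s+h)-F(s)\le d\,\mu((s,s+h])+O(d^{1/3}).$$
Thus the rank of coordinate $j$ changes by at most $(\beta+o(1))\mu(X_j)\sqrt d$.

Suppose $\theta_j^X$ and $\theta_j^{X^\circ}$ differed by more than $c$, and let $t$ be the smaller of the two. The window $(t,t+c]$ contains at least $(b-o(1))\mu(X_j)\sqrt d$ entries of $\theta^{(d)}$. All of them have ranks strictly between the two ranks of $j$. This contradicts $\beta<b$ and proves the claim.

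Set $X'=X^\circ$ when $\|\theta^X-\theta^{X^\circ}\|_\infty\le c$, and $X'=X$ otherwise. This event is symmetric in $(X,X^\circ)$, so $(X,X')$ is exchangeable. By equivariance, $M_d$ has the same per-instance guarantee and the same profile at every rearrangement of $\theta^{(d)}$.

Lemma C.1 therefore gives $\int\sum_yW_y\psi_y^z\,d\mu\le\eta^2/\beta^2$. Let $\beta\uparrow b$ and apply Lemma A.2(i). ∎

To prove Theorem 4.2, pass to a subsequence that attains the liminf and along which the profiles converge. Proposition D.1 with $T'=\emptyset$ and $b=1$ gives $\mathrm{Cost}_\mu(W)\le\eta^2$. Lemma A.2(ii) then gives $\mathrm{Loss}_\mu(W)\ge R(\mu,\eta)$. ∎

## E Proof of Theorem 5.1

### E.1 Lower bound on the probability

Take $T$ with $R_T(\mu,\eta)<\lambda$. Choose an admissible $W$ with cost below $\eta^2$ and loss below $\lambda$. Let $M$ clip to $J$ and apply $W$ independently to each coordinate.

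The probability that no coordinate lies within $c$ of $T$ is
$$\exp\Big(-\Big(2\sum_{t\in T}\mu(t)+o(1)\Big)\sqrt d\Big).$$
On this event, each coordinate of a clipped neighbor stays in the same piece. Conditionally on the event, the coordinates are i.i.d. from a law that tends to $\mu$ in total variation. By Lemma A.1 and the law of large numbers, $\theta$ is $\lambda$-good with conditional probability $1-o(1)$. Hence
$$p^{\rm eq}_d(\lambda)\ge e^{-(E(\lambda)+o(1))\sqrt d}\qquad\text{for every }\lambda>R_{\min}.$$

### E.2 Upper bound on the probability

We first show, by an Assouad-type argument, that gaps narrower than $2c$ cannot hide a jump.

**Lemma E.1.** Let $M$ be equivariant with $\epsilon_\alpha(M,\theta)\le\epsilon$. Let $\nu_j$ be the law of $Y_j$ under $M(\theta)$. For any disjoint pairs $\{i,j\}$ with $|\theta_i-\theta_j|\le2c$,
$$\sum_{\{i,j\}}\mathrm{TV}(\nu_i,\nu_j)^2\le2\epsilon.$$

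*Proof.* Swap the entries of each pair according to independent fair bits $\xi$, and run $M$ on the result $\theta^\xi$. Let $\bar\theta$ replace both entries of each pair by their midpoint. This single vector is a neighbor of every $\theta^\xi$. Therefore the mutual information satisfies
$$I(\xi;Y)\le\max_\xi \mathrm{KL}\big(M(\theta^\xi)\,\|\,M(\bar\theta)\big)\le\epsilon.$$
Since the bits are independent, $I(\xi;Y)\ge\sum I(\xi_{ij};Y_i)$. Given its bit, $Y_i$ has law $\nu_i$ or $\nu_j$. Pinsker's inequality bounds each term below by $\mathrm{TV}(\nu_i,\nu_j)^2/2$. ∎

Suppose that, for infinitely many $d$, some equivariant $M_d$ has $\lambda$-good inputs of probability at least $e^{-K\sqrt d}$. We show that $E(\lambda)\le K$, which completes the proof.

**Choosing an input.** Fix an integer $q\ge2$. Cut $J$ into consecutive cells of length $c/q$, ignoring a final shorter cell. We use three terms:

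- A cell is *deficient* if it holds less than $1-1/q$ times its expected number of coordinates.
- A cell is *light* if it holds fewer than $d^{1/4}$ coordinates. For large $d$, light cells are deficient.
- A *gap* is a run of $2q-1$ consecutive light cells.

For a large enough constant $B$, each of the following fails with probability $o(e^{-K\sqrt d})$.

(a) The histogram is within Kolmogorov distance $d^{-1/8}$ of $\mu$.

(b) There are fewer than $B$ deficient cells.

(c) Every family of at most $B$ disjoint gaps has total $\mu$-measure at most $(K+1/q)c$.

Statement (a) is the DKW inequality. For (b), the Chernoff bound shows that $B$ given cells are all deficient with probability at most $\exp(-B\sqrt d\,\min\mu/(2q^3))$.

For (c), the union of the family holds at most $s=O(d^{1/4})$ coordinates. If its expected count is $a=\Theta(\sqrt d)$, this has probability at most $e^{-a}(ea/s)^s=e^{-a+o(\sqrt d)}$. In both (b) and (c), the union bound is over polynomially many choices.

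We may therefore pick $\lambda$-good inputs $\theta^{(d)}$ satisfying (a)–(c). Pass to a subsequence along which:

- the profiles converge to $\mu(dt)W_y(t)$;
- the numbers of deficient cells and of gaps are constant;
- the position of each deficient cell and each gap converges.

Let $T'$ and $T\subset T'$ be the limits of the deficient cells and of the gaps, respectively, that lie in $\operatorname{int}J$. Then $\mathrm{Loss}_\mu(W)\le\lambda$. By (c),
$$(2-1/q)\sum_{t\in T}\mu(t)\le K+1/q. \tag{2}$$

Away from $T'$, every window of length $c$ contains at least $q-1$ non-deficient cells. So Proposition D.1 applies with $b=(1-1/q)^2$. Thus $W$ is in $H^1$ on the pieces cut out by $T'$, with cost at most $\eta^2/b^2$.

**No jumps outside $T$.** Fix $t\in T'\setminus T$. Take $s>0$ so small that $[t-2s,t+2s]$ lies in $\operatorname{int}J$ and contains no other point of $T'$. For large $d$, this interval contains no gap.

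List its non-light cells in order as $C_1,C_2,\dots$. At most $2q-2$ cells separate $C_a$ from $C_{a+1}$. So any two points of these two cells are within $2c$ of each other.

Let $\bar\nu_a$ be the average of $\nu_j$ over the coordinates in $C_a$. Let $n_a$ be the smaller of the counts of $C_a$ and $C_{a+1}$. Match $n_a$ coordinates of $C_a$ with $n_a$ coordinates of $C_{a+1}$, uniformly at random. Apply Lemma E.1 once to the odd $a$ and once to the even $a$. Jensen's inequality then gives
$$\sum_an_a\,\mathrm{TV}(\bar\nu_a,\bar\nu_{a+1})^2\le4\epsilon .$$

There are $O(s\sqrt d)$ indices $a$. All but $2B$ of them have $n_a\ge\sqrt d\,\min\mu/(2q)$, and the rest have $n_a\ge d^{1/4}$. By Cauchy–Schwarz, for all $a,a'$,
$$\mathrm{TV}(\bar\nu_a,\bar\nu_{a'})^2\le4\epsilon\sum_i\frac1{n_i}=O(s)+O(d^{-1/4}),$$
with constants independent of $s$.

Let $d\to\infty$. The $\mu$-averages of $W$ over $[t-2s,t-s]$ and $[t+s,t+2s]$ then differ by $O(\sqrt s)$. Letting $s\to0$ gives $W(t-)=W(t+)$.

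**Conclusion.** It follows that $W$ is in $H^1$ on the pieces cut out by $T$ alone. Lemma A.2(ii) gives $R_T(\mu,\eta)\le\lambda+1-b^2$. Combining this with (2),
$$E\big(\lambda+2(1-b^2)\big)\le\frac{2(K+1/q)}{2-1/q}.$$
Let $q\to\infty$. Continuity of $E$ at $\lambda$ gives $E(\lambda)\le K$. ∎

## F Proof of Theorem 5.2

The lower bound follows from Section E.1.

Suppose the upper bound fails. Then, along a subsequence, there are mechanisms $M_d$ with sets $G_d\subset J^d$ of $\lambda$-good inputs of outer probability at least $e^{-K_d}$, where $2\le K_d=o(\sqrt d)$. By the DKW inequality, we may also assume that every point of $G_d$ has histogram within Kolmogorov distance $d^{-1/8}$ of $\mu$. Write $G=G_d$ and $K=K_d$.

**A smooth weight.** Fix $r\in(0,1/2)$ and put $\beta=1-2r$. As in volume-growth arguments (Brooks, 1981), we use a cutoff built from the distance to $G$:
$$w(x)=\Big(1-\frac{\operatorname{dist}_\infty(x,G)}{rc}\Big)_+^K,\qquad Z_w=\int w\,d\mu^{\otimes d}\ge e^{-K}.$$
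The distance is 1-Lipschitz in $L_\infty$, so its gradient has $L_1$ norm at most $1$ almost everywhere. By Hölder's inequality,
$$\frac1{Z_w}\int\sum_j|\partial_jw|\,d\mu^{\otimes d}\le\frac K{rcZ_w}\int w^{1-1/K}\,d\mu^{\otimes d}\le\frac K{rc}Z_w^{-1/K}\le\frac{eK}{rc}. \tag{3}$$

Enumerate a countable dense subset of $G$. When $w(x)>0$, let $\Pi(x)$ be its first element at $L_\infty$ distance less than $rc$ from $x$. Put $N(x)=M_d(\Pi(x))$.

**An exchangeable pair.** Draw $X$ from $\omega=w\,\mu^{\otimes d}/Z_w$. Update each coordinate once, in the order $1,\dots,d$ or its reverse, as decided by a fair coin.

To update coordinate $j$, first take a Metropolis step on $U=J$ from $X_j$ to $X_j^\circ$. Then keep this move with probability $\min\{1,w(\text{new state})/w(\text{current state})\}$. This is the delayed acceptance of Christen and Fox (2005). Let $X'$ be the final state.

Each update is reversible with respect to $\omega$. The two sweep orders are adjoint to each other, so $(X,X')$ is exchangeable. Given $X$, the $X_j^\circ$ are independent Metropolis steps, because coordinate $j$ is untouched before its turn.

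Before each update, the state has law $\omega$. Hence
$$\Pr[X_j'\ne X_j^\circ]\le\frac1{2Z_w}\sum_\pm\int_{x_j\pm h\in J}|w(x)-w(x\pm he_j)|\,d\mu^{\otimes d}\le\frac{\max\mu}{\min\mu}\cdot\frac h{Z_w}\int|\partial_jw|\,d\mu^{\otimes d}.$$
Summing over $j$ and using (3) gives
$$\mathbb E\,\#\{j:X_j'\ne X_j^\circ\}=O(K/r)=o(\sqrt d).$$
Moreover, $\Pi(X)$ and $\Pi(X')$ lie in $G$ and are within $h+2rc=c$ of each other. So $D_\alpha(N(X)\|N(X'))\le\epsilon$. Both assumptions of Lemma C.1 hold.

**Conclusion.** Draw $Y\sim N(X)$. Pass to a subsequence along which $\mathbb E\frac1d\sum_j\delta_{(X_j,Y_j)}$ converges. Since $X$ is within $rc$ of a point of $G$, the limit has the form $\mu(dt)W_y(t)$, with $\mathrm{Loss}_\mu(W)\le\lambda$.

The pair $(X,X')$ does not depend on $z$. So Lemma C.1 gives the hypothesis of Lemma A.2(i), with $T=\emptyset$ and $b=\beta$. By Lemma A.2(ii),
$$R(\mu,\eta)\le\lambda+1-(1-2r)^2.$$
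For small $r$, this contradicts $\lambda<R(\mu,\eta)$. ∎
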